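\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\regret}{\mathsf{Regret}}
\newcommand{\dgec}{d_{\mathsf{GEC}}}
\newcommand{\Ccov}{C_{\mathsf{cov}}}
\newcommand{\ts}{\theta^\star}

\title{Exploration Needs a Min-Max:\\ Exponential Lower Bounds for Single-Level Optimization in Online RL}
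\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online reinforcement learning (RL) with general function approximation is sample-efficient when the value class is Bellman complete and either the generalized eluder coefficient (GEC) or the coverability coefficient is small. The algorithms that achieve this, from GOLF to the value-incentivized actor-critic (VAC) method, nest one optimization over the value class inside another. We prove that the nesting cannot be removed. Our learner has unlimited computation and an oracle that exactly minimizes, or samples from the Gibbs distribution of, any objective built from polynomially many members of a black-box class. On two-action problems of horizon $H$ where VAC has regret $\widetilde O(\mathrm{poly}(H)\sqrt T)$, this learner needs $2^{\Omega(H/\log H)}$ episodes or oracle calls under a polynomial GEC. The exponent is within a logarithmic factor of that of brute-force importance sampling. Under polynomial coverability the bound is $2^{\Omega(\sqrt H)}$. The results are unconditional. Earlier lower bounds exclude particular oracles, whereas ours exclude every black-box reduction from exploration to empirical risk minimization, whatever the loss.
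\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Two conditions make online RL with a general value class statistically tractable. The class should be closed under Bellman backups, and errors on past data should control errors under new policies. The second condition is measured by the GEC \citep{zhong} or by coverability \citep{xie}. Under these conditions several optimistic algorithms attain $\sqrt T$ regret with no dependence on the number of states \citep{golf,xie,mex}.

The computational side is less clear. Fitting a rich class is already hard in the worst case, so the usual goal is to reduce exploration to loss minimization, the operation that works well in practice. Such reductions exist for contextual bandits \citep{monster,squarecb}. For RL in the above generality, none is known.

A line of work has moved toward this goal by simplifying the optimization problem. MEX \citep{mex} replaces the confidence sets of GOLF \citep{golf} with a penalty. \citet{vac} derive this penalty from a Lagrangian and ask for a sample-efficient algorithm free of bilevel optimization. Their method, VAC, removes the inner maximization over actions by introducing an actor. One inner problem remains: to evaluate its loss at a single critic, VAC must minimize over a second copy of the value class. This is the classical correction for double sampling \citep{baird,antos,sbeed}, and it makes every update a nonconvex min-max problem. One may hope that a better loss, a target network or an alternating scheme can take its place.
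\begin{center}
\emph{Is there any loss function, or any adaptive sequence of loss functions,\\ whose minimization is enough to explore under the assumptions of VAC?}
\end{center}

\subsection{Our contribution}

We show that the answer is no.
\begin{itemize}
\item \emph{One model for all minimization oracles.} We define \emph{single-level learners}. They may optimize any objective globally, and they pay only for the number of class members needed to evaluate it at one point. The model contains regression, cost-sensitive classification, contrastive and multi-step losses, constrained optimism over all layers at once, and Gibbs sampling.

\item \emph{A nearly tight lower bound under the assumptions of VAC.} We construct Bellman complete problems with two actions and polynomial GEC on which every single-level learner has linear regret for $2^{\Omega(H/\log H)}$ episodes. VAC has regret $\widetilde O(H^{7/2}\sqrt T)$ on the same problems. Importance sampling is single-level and needs $2^{O(H)}$ episodes, so little room is left in the exponent.

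\item \emph{A lower bound under coverability.} A second choice of parameters gives coverability $O(H^2)$ and a lower bound of $2^{\Omega(\sqrt H)}$. Hence the guarantee of \citet{xie} cannot be made oracle-efficient for any minimization oracle.
\end{itemize}
The proof rests on one observation. A minimizer involves few members of the class, so it rarely changes when a random member is deleted. We build an MDP in which the only usable evidence about the optimal policy is that one member of the class is missing. A min-max can find the missing member, and minimization cannot.

\subsection{Related work}

\paragraph{Exploration under general function approximation.} GOLF, MEX and VAC all use the nested loss of \citet{antos}. The posterior sampling method of \citet{dann21} uses a soft version of it, in which the inner minimum becomes an integral over the class. Nesting is avoidable under other assumptions. With low Bellman rank or bilinear rank, average Bellman errors suffice \citep{olive,bilinear}. With resets, the next state can be sampled repeatedly \citep{resets}. For a single Bellman complete linear class, polynomial-time algorithms are now known \citep{gm,mro,fan}. Our hard class is a finite union of eight-dimensional linear classes.

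\paragraph{Computational lower bounds.} \citet{dann18} show that the optimization problem of one algorithm, OLIVE, is NP-hard in tabular MDPs. \citet{kane} prove NP-hardness when the optimal values are linear. Closest to our work, \citet{gmr} show under cryptographic assumptions that a regression oracle does not suffice for block MDPs. \citet{rf} then show that regression on pairs of states is necessary and sufficient for reward-free exploration in block MDPs, and give a cryptographic barrier to regression for low-rank MDPs. These problem classes all have low Bellman or bilinear rank. They are therefore solved by the algorithms of \citet{olive} and \citet{bilinear}, which are single-level in our sense. To our knowledge, no earlier result separates minimization from min-max optimization in RL.

\paragraph{Techniques we build on.} Black-box lower bounds against optimization oracles appear in online learning \citep{hk}. Combination locks are standard in RL; see, e.g., \citet{homer}. Hiding part of the state in a planted random subset, so that an aggregated process looks Markov, comes from lower bounds for offline RL \citep{fksx,jia}. Our deletion argument is a hybrid argument in the tradition of \citet{bgs}. The search for a missing member is a form of the empty pigeonhole problem, which is known to resist NP oracles in the query model \citep{kkmp,kp}. Our task is to embed this problem in an MDP while keeping exact Bellman completeness and small complexity coefficients.

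\paragraph{Paper organization and notation.} Section~\ref{sec:background} gives the setting and the oracle model. Section~\ref{sec:main} presents the construction and the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix. We write $[n]=\{1,\dots,n\}$, and $\Ber(p)$ for the Bernoulli law with mean $p$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

\section{Background and Motivation}\label{sec:background}

\subsection{Background}

\paragraph{Episodic Markov decision processes.} We consider a finite layered MDP with horizon $H$, a fixed initial state $s_1$, known rewards $r_h$ and unknown transitions $P_h$. A policy $\pi$ has value $V^\pi$, action values $Q^\pi$, and state-action distribution $d_h^\pi$ at layer $h$. We write $\EE_\pi$ for expectation under $\pi$, and $V^\star,Q^\star$ for the optimal values. A learner that plays $\pi_1,\dots,\pi_T$ has $\regret(T)=\sum_{t=1}^T(V^\star-V^{\pi_t})$.

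\paragraph{Function approximation.} The learner has a value class $\Qc=\prod_h\Qc_h$ of $[0,1]$-valued functions and a policy class $\Pc=\prod_h\Pc_h$. With $f_{H+1}=0$, define
\[
V^\pi_{f,h}(s)=\EE_{a\sim\pi_h(\cdot|s)}f_h(s,a),\qquad
\PP_h^\pi f(s,a)=r_h(s,a)+\EE_{s'\sim P_h(\cdot|s,a)}V^\pi_{f,h+1}(s'),
\]
and let $V_f^\pi=V^\pi_{f,1}(s_1)$. Let $\Nc$ be the largest $1/T$-covering number among the classes $\Qc_h$, in the sup norm, and $\Pc_h$, in the norm $\sup_s\|\cdot\|_1$.

\begin{assumption}[Bellman completeness]\label{as:complete}
We have $Q^\star\in\Qc$, and $\PP_h^\pi f\in\Qc_h$ for all $f\in\Qc$, $\pi\in\Pc$ and $h\in[H]$.
\end{assumption}

If $\Pc$ contains the greedy policies of $\Qc$, this includes closure under the Bellman optimality operator.

\begin{definition}[GEC and coverability]\label{def:coef}
The coefficient $\dgec$ is the smallest $d$ such that, for all $\eta>0$ and all sequences $(f_t,\pi_t)_{t\in[T]}$ in $\Qc\times\Pc$ with residuals $e_{t,h}=f_{t,h}-\PP_h^{\pi_t}f_t$,
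\begin{equation}\label{eq:gec}
\sum_{t=1}^T\big(V_{f_t}^{\pi_t}-V^{\pi_t}\big)\le\eta\sum_{t=1}^T\sum_{i<t}\sum_{h=1}^H\EE_{\pi_i}\big[e_{t,h}^2\big]+\frac d\eta+\sqrt{dHT}.
\end{equation}
The coverability coefficient is $\Ccov=\max_h\inf_{\mu_h}\sup_{\pi\in\Pc}\|d_h^\pi/\mu_h\|_\infty$, where $\mu_h$ ranges over state-action distributions.
\end{definition}

\citet{vac} assume completeness and \eqref{eq:gec}, with an extra slack term, for the softmax policies of $\Qc$. \citet{xie} assume completeness and coverability for the greedy policies. Our class $\Pc$ will contain both families, and all these conditions pass to subclasses of $\Pc$.

\subsection{Motivation: the inner problem of VAC}

Let $(s_{i,h},a_{i,h},s_{i,h+1})$ be the transition at layer $h$ of episode $i$. Define the regression loss
\[
R_{t,h}(g;f,\pi)=\sum_{i<t}\big(r_h(s_{i,h},a_{i,h})+V^\pi_{f,h+1}(s_{i,h+1})-g(s_{i,h},a_{i,h})\big)^2 .
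\]
In episode $t$, VAC plays $\pi_t$, where
\begin{equation}\label{eq:vac}
(f_t,\pi_t)\in\mathop{\mathrm{argmax}}_{f\in\Qc,\,\pi\in\Pc}\big\{V_f^\pi-\alpha\Lc_t(f,\pi)\big\},\qquad
\Lc_t(f,\pi)=\sum_{h=1}^H\Big[R_{t,h}(f_h;f,\pi)-\inf_{g\in\Qc_h}R_{t,h}(g;f,\pi)\Big].
\end{equation}
(\citet{vac} average over the next action outside the square. The resulting variance term cancels in $\Lc_t$.) Without the infimum, one evaluation of this objective would involve $2H$ members of the classes. With it, one evaluation involves all of $\Qc$. We now make this distinction formal.

\paragraph{Black-box classes.} Each member of $\Qc_h$ or $\Pc_h$ is obtained by applying a known kind of head to a \emph{representation} $\phi_\omega$, with $\omega\in\Omega$. This loses no generality, since $\phi_\omega$ may be the member itself. The index set $\Omega$ is known, but the map $\omega\mapsto\phi_\omega$ is a black box. \emph{Inspecting} $\omega$ reveals the whole function $\phi_\omega$, on all states and actions of all layers.

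\begin{definition}[single-level learner]\label{def:oracle}
A \emph{query of cost $k$} consists of a finite ordered set $\Xc$ of any size, and a deterministic procedure that computes a value $J(x)\in\RR$ for each $x\in\Xc$ after adaptively inspecting at most $k$ indices. At the learner's choice, the oracle returns either the first minimizer $x$ of $J$ or a sample $x$ with probability proportional to $e^{-J(x)}$. It also returns the representations inspected in computing $J(x)$.

A \emph{single-level learner with budget $W$} is a randomized algorithm that interacts with the MDP online and accesses the representations only through queries of total cost at most $W$. Queries may be made at any time and may depend on everything observed so far. No limit is placed on computation, either by the learner or inside $J$.
\end{definition}

For example, $\Xc$ can be the set of all floating-point parameter vectors of several networks. Regression and cost-sensitive classification have cost $1$. A contrastive or temporal-difference loss has cost $O(1)$. The constrained problem of OLIVE has cost $O(H)$, with the constraints written as penalties. An inner optimization over the head is free, so the max-min step of \citet{vox}, whose inner problem is linear regression, is also allowed.

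Likewise, any scheme that attacks \eqref{eq:vac} by polynomially many separate updates of $f$, $\pi$ and $g$ has polynomial budget. This holds whether the updates are gradient steps or exact best responses. The operation excluded is a search over representations nested inside another one.

\section{A Lower Bound for Single-Level Learners}\label{sec:main}

\subsection{Construction of the hard instances}\label{sec:construction}

The MDP runs many combination locks in parallel, all driven by the same action $a\in\{0,1\}$. One lock is real and the others are decoys. The real lock has a light that can be kept on by always matching its key. A decoy appears to behave in the same way, but a light kept on in this way for a whole phase always goes out.

\paragraph{Parameters.} Fix an integer $n\ge20$, and set $N=4^n$, $\varepsilon=1/(2n)$ and $L=16^n/\varepsilon$. There are $m$ phases of $n$ layers each, and $H=mn+2$. We use two schedules:
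\[
\text{(A)}\quad m=n,\quad\kappa_j=2^{-j};\qquad\qquad
\text{(B)}\quad m=\lceil\log_2n\rceil,\quad\kappa_j=2^{-2^j}\qquad(0\le j\le m).
\]
An instance is specified by three objects:
\begin{itemize}
\item the index $\ts\in[N]$ of the real lock;
\item for each $\theta\in[N]$, a set $M^\theta\subset[L]$ of size $\varepsilon L$;
\item an injection $\sigma:[N]\to\{N+1,\dots,3N\}$.
\end{itemize}
In a \emph{random instance}, all of these are independent and uniform.

\paragraph{States and rewards.} Layer $1$ has one state. The state at layer $H$ is a bit, and the reward there equals this bit. All other rewards are zero. Phase $j\in[m]$ consists of layers $(j-1)n+2,\dots,jn+1$, which we call interior layers.

An interior state lists, for every lock $\theta\in[N]$, a \emph{light} $y^\theta\in\{0,1\}$, a \emph{key} $b^\theta\in\{0,1\}$ and a \emph{tag} $\ell^\theta\in[L]$. The \emph{mark} of a decoy is $c^\theta=\mathbf 1\{\ell^\theta\in M^\theta\}$. For the real lock we set $c^{\ts}=0$. We call $u^\theta=(y^\theta,c^\theta)$ the \emph{status} of the lock. The action $a$ is a \emph{hit} for $\theta$ if $a=b^\theta$, and a \emph{miss} otherwise.

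\paragraph{Transitions.} After an action in phase $j$, the locks go through the following steps, independently of each other.
\begin{enumerate}
\item \emph{Redraw.} On a hit, the status is kept. On a miss, the light is redrawn from $\Ber(\kappa_j)$, and the mark of a decoy is independently redrawn from $\Ber(\varepsilon)$.
\item \emph{Expiry.} This step occurs only at the last layer of a phase. The status of a decoy changes from $(y,c)$ to $(y(1-c),1)$. The light of the real lock is switched off with probability $\varepsilon$.
\item \emph{Display.} A new key is drawn uniformly. A decoy draws its tag uniformly from $M^\theta$ if its new mark is $1$, and from $[L]\setminus M^\theta$ otherwise. The real lock draws its tag uniformly from $[L]$.
\end{enumerate}
At layer $1$, either action turns on all lights, sets the marks of all decoys to $1$, and is followed by the display step. At layer $H-1$ the display step is omitted, and the next state is the bit $y^{\ts}$.

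\paragraph{Function classes.} Let $\Omega=[3N]$ and $z^\theta=\mathbf 1\{a=b^\theta\}$. At interior layers, define
\begin{align*}
\phi_\theta(s,a)&=(y^\theta,0,z^\theta)&&\text{for every }\theta\in[N]&&\text{(coarse views)},\\
\phi_{\sigma(\theta)}(s,a)&=(y^\theta,c^\theta,z^\theta)&&\text{for every }\theta\ne\ts&&\text{(fine views)},\\
\phi_\omega(s,a)&=(0,0,0)&&\text{for all other }\omega&&\text{(blank views)}.
\end{align*}
Every representation equals $(0,0,0)$ at layer $1$ and $(s,0,0)$ at layer $H$. Let
\[
\Qc_h=\big\{g\circ\phi_\omega:\ \omega\in\Omega,\ g:\{0,1\}^3\to[0,1]\big\}.
\]
Let $\Pc_h$ contain every policy whose action distribution depends only on $(\phi_\omega(s,0),\phi_\omega(s,1))$ for a single $\omega$. This includes the greedy policies of $\Qc_h$ and its softmax policies at every temperature.

\paragraph{Why the inner minimization helps.} Each coarse view supports a critic that would equal $Q^\star$ if that lock were real. For a decoy this critic is wrong, because it treats expiry as noise when the mark determines it. The error averages out on every phase that contains a miss, so the coarse view alone does not reveal it. The fine view does, and the infimum in \eqref{eq:vac} finds the fine view. VAC thus penalizes all decoys at once, and in effect searches for the lock that \emph{no} representation refutes. A single-level query can only refute a few decoys at a time.

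\subsection{Theoretical guarantees}

Our main result is the lower bound. The learner may know the construction and the law of the random instance, and it observes every state in full.

\begin{theorem}[single-level learners fail]\label{thm:lower}
Take either schedule and a random instance. Any single-level learner with budget $W$ receives a nonzero reward in its first $T$ episodes with probability at most
\begin{equation}\label{eq:lower}
\frac{3nT}{2^n}+\frac{2W}{4^n}+\frac{(TH)^2}{16^n}.
\end{equation}
In particular, if $T,W\le2^{n/2}$, then $\EE[\regret(T)]\ge0.4\,T$ on some instance.
\end{theorem}

The next result shows that the same instances satisfy the standard assumptions.

\begin{theorem}[min-max succeeds]\label{thm:benign}
Every instance satisfies Assumption~\ref{as:complete}, and has $\log\Nc=O(n+\log T)$ and $\dgec=O(H^5\log^3(2T))$. Under schedule (A), it also has $\Ccov\le700H^2$. For any $\delta\in(0,1)$, VAC with a suitable $\alpha$ depending only on $(H,T,\delta)$ has $\regret(T)=\widetilde O(H^{7/2}\sqrt T)$ with probability at least $1-\delta$.
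\end{theorem}

Theorem~\ref{thm:lower} also applies to learning a good policy. Running the learned policy in episode $T$ shows that its expected value is at most \eqref{eq:lower}, while $V^\star\ge1/2$. Since $n=\Theta(H/\log H)$ under (B) and $n=\Theta(\sqrt H)$ under (A), we obtain the following.

\begin{corollary}\label{cor:main}
Consider two-action problems that satisfy Assumption~\ref{as:complete} with $\log\Nc=\widetilde O(H)$. Suppose that a single-level learner uses $T$ episodes and budget $W$, and returns a policy with expected suboptimality at most $1/3$.
\begin{enumerate}
\item If it does so whenever $\dgec=\widetilde O(H^5)$, then $T+W\ge2^{\Omega(H/\log H)}$ for infinitely many $H$.
\item If it does so whenever $\Ccov\le700H^2$, then $T+W\ge2^{\Omega(\sqrt H)}$ for infinitely many $H$.
\end{enumerate}
\end{corollary}

The first bound is close to the largest possible. One can play uniformly for $2^{O(H)}\log\Nc$ episodes and then maximize an importance-weighted return over $\Pc$ \citep{kearns}, which takes one query of cost $H$.

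The second bound locates the difficulty in exploration. Given samples from distributions $\mu_h$ that witness coverability, fitted $Q$-iteration needs only $H$ regressions. \citet{xie} showed that the existence of such distributions is statistically as useful as access to them. Corollary~\ref{cor:main} shows that this equivalence fails computationally.

\paragraph{Scope of the result.} Our theorems do not contradict those of \citet{vac}, which assume that \eqref{eq:vac} is solved exactly. They show that no general-purpose single-level implementation can inherit that guarantee. Three qualifications apply. First, the bound is for black-box reductions, and a specific architecture may admit a better algorithm. Second, our states are exponentially long, which is harmless for VAC and is permitted by a theory that does not depend on the size of the state space. Third, coverability is taken over the policy class, as in \citet{xie}, and not over all policies.

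\section{Conclusion}\label{sec:conclusion}

Under Bellman completeness with small GEC or coverability, two nested levels of optimization are sufficient for sample-efficient exploration, and in the black-box model they are necessary. The dual player in the Lagrangian view of optimism therefore cannot be eliminated by a better choice of loss. A practical method with a general guarantee needs further structure, stronger access to the environment, or a true min-max solver. It remains open whether the separation persists under coverability of all policies, or with states of polynomial length, and what the best exponent under coverability is.

\appendix

\section{Technical Lemmas}

\begin{lemma}[stability under deletion]\label{lm:delete}
Suppose that two families of representations agree except at one index $\omega^\star$. For any query, the two answers of the oracle can be coupled so that they are identical unless the evaluation of at least one of them inspects $\omega^\star$.
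\end{lemma}

\begin{proof}
The evaluation of $J(x)$ proceeds identically in the two families until it inspects $\omega^\star$. Hence the set $G$ of points whose evaluation never inspects $\omega^\star$ is the same in both. On $G$, the values of $J$ and the inspected representations also agree.

If the first minimizer lies in $G$, it is the first minimizer of $J$ on $G$. A Gibbs sample conditioned to lie in $G$ has the Gibbs law of $J$ on $G$. In both cases, the conditional law of the answer given that it lies in $G$ does not depend on the family. Decide separately whether each answer lies in $G$, and use a common draw when both do.
\end{proof}

\begin{lemma}[hidden subsets]\label{lm:tags}
Let $M$ be a uniformly random subset of $[L]$ of size $\varepsilon L$, where $\varepsilon\le1/2$. A process with no other access to $M$ adaptively submits at most $k$ bits. For each bit it receives a uniform element of $M$ if the bit is $1$, and of $[L]\setminus M$ otherwise. The law of its run is within total variation $k^2/(\varepsilon L)$ of the run in which all replies are independent and uniform on $[L]$.
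\end{lemma}

\begin{proof}
Condition on a history with $i$ replies and on the next bit. All sets $M$ consistent with the history give it the same likelihood, so $M$ is uniform among them. The next reply repeats an earlier one with probability at most $i/(\varepsilon L)$. Otherwise, by symmetry, it is uniform on the unused elements. A uniform reply has the same two properties, so the two conditional laws are within total variation $i/(\varepsilon L)$. Couple the runs reply by reply and sum over $i<k$.
\end{proof}

\begin{lemma}[elliptical potential; Lemma 11 of \citealp{ay}]\label{lm:potential}
Let $\psi_1,\dots,\psi_T\in\RR^D$ satisfy $\|\psi_t\|_2^2\le\lambda$, and let $\Lambda_t=\lambda I+\sum_{i<t}\psi_i\psi_i^\top$. Then $\sum_{t=1}^T\psi_t^\top\Lambda_t^{-1}\psi_t\le2D\log(1+T)$.
\end{lemma}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Notation and preparation.} Both schedules satisfy $m\le n$ and $\kappa_m\le2^{-n}$. For $j\in[m]$ they also satisfy
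\begin{equation}\label{eq:kappa}
\kappa_j\le\min\{1/2,\ \kappa_{j-1}\},\qquad\kappa_{j-1}^2\le2\kappa_j .
\end{equation}
Let $\bar p_h$ be the law of a decoy's status at layer $h$ under uniformly random actions. The following lemma, proved in Appendix~\ref{app:decoy}, says that no policy can keep the light of a decoy on.

\begin{lemma}[decoys]\label{lm:decoy}
Fix a decoy and any rule for choosing actions from the past. Let $p_h$ be the law of its status at a layer $h$ of phase $j$. For every $u=(y,c)$ with $p_h(u)>0$,
\[
p_h(u)\le2n\,(\kappa_{j-1})^{y},\qquad\bar p_h(u)\ge\frac{(\kappa_j)^{y}}{8n}.
\]
Moreover, its light is on after the expiry step of phase $m$ with probability at most $n\kappa_m$.
\end{lemma}

Call a lock \emph{lucky} in an episode if some phase contains no miss for it, or if its light is on after the expiry step of phase $m$. Let $\Ec$ be the event that $\ts$ is lucky in at least one of the $T$ episodes. A nonzero reward implies $\Ec$.

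\paragraph{Main proof.} Draw $\ts$, $(M^\theta)_\theta$ and $\sigma$ at random. We run the learner, stopped if it would exceed its budget, in four environments.
\begin{itemize}
\item In $\mathsf E_0$, all $N$ locks, including $\ts$, follow the rules for decoys. The state at layer $H$ is always $0$. All $N$ fine views are present, with that of $\ts$ at index $\sigma(\ts)$.
\item $\mathsf E_1$ is $\mathsf E_0$ with the view at index $\sigma(\ts)$ made blank.
\item $\mathsf E_2$ is $\mathsf E_1$ with the tags of $\ts$ drawn uniformly from $[L]$. Its mark is kept as a latent variable that follows the same redraw and expiry rules.
\item $\mathsf E_3$ is the actual instance.
\end{itemize}
Write $\Pr_i$ for probability in $\mathsf E_i$.

\paragraph{Step 1: luck is rare in $\mathsf E_0$.} Fix an episode and a phase. The $N$ key sequences of this phase are independent and uniform on $\{0,1\}^n$. For $\mathbf a\in\{0,1\}^n$, let $Z_{\mathbf a}$ count the locks whose key sequence is $\mathbf a$. Whatever the learner does, at most $\max_{\mathbf a}Z_{\mathbf a}$ locks have no miss, and
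\[
\EE\max_{\mathbf a}Z_{\mathbf a}\le N2^{-n}+\Big(\sum_{\mathbf a}\Var(Z_{\mathbf a})\Big)^{1/2}\le N2^{-n}+\sqrt N=2N2^{-n}.
\]
Together with Lemma~\ref{lm:decoy}, this bounds the expected number of lucky locks in an episode by $(2m+n)N2^{-n}$. The run in $\mathsf E_0$ is independent of $\ts$, so
\begin{equation}\label{eq:s1}
\Pr\nolimits_0(\Ec)\le3nT2^{-n}.
\end{equation}

\paragraph{Step 2: the oracle does not notice the deletion.} For $i\in\{0,1\}$, let $I_i$ be the set of indices inspected in evaluating the answers returned in $\mathsf E_i$. Then $|I_i|\le W$. The two environments have the same dynamics. By Lemma~\ref{lm:delete}, their runs can be coupled to agree unless $\sigma(\ts)\in I_0\cup I_1$.

The pair $(\sigma,I_0)$ is independent of $\ts$, and $\sigma$ is injective. Hence $\sigma(\ts)\in I_0$ with probability at most $W/N$.

Next, the law of the run in $\mathsf E_1$ depends only on $\ts$, the sets $M^\theta$, and the values $\sigma(\theta)$ for $\theta\ne\ts$. Given these, $\sigma(\ts)$ is uniform on the $N+1$ unused indices and is independent of $I_1$. Hence $\sigma(\ts)\in I_1$ with probability at most $W/(N+1)$. It follows that
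\begin{equation}\label{eq:s2}
\Pr\nolimits_1(\Ec)\le\Pr\nolimits_0(\Ec)+2W/N.
\end{equation}

\paragraph{Step 3: the tags do not reveal the marks.} Condition on $\ts$, $\sigma$ and the sets $M^\theta$ with $\theta\ne\ts$. All representations in $\mathsf E_1$ are then fixed. The set $M^{\ts}$ is used only to draw the tags of $\ts$ from its marks, which happens at most $TH$ times. We apply Lemma~\ref{lm:tags} to the process formed by the learner, the oracle and the rest of the environment. It gives
\begin{equation}\label{eq:s3}
\Pr\nolimits_2(\Ec)\le\Pr\nolimits_1(\Ec)+(TH)^216^{-n}.
\end{equation}

\paragraph{Step 4: a decoy with hidden marks imitates the real lock.} In $\mathsf E_2$, the mark of $\ts$ affects nothing before the expiry step. If the phase contains a miss for $\ts$, the mark used at expiry is the one drawn at the last miss. This is a $\Ber(\varepsilon)$ variable independent of all lights, keys, tags, actions and oracle answers so far, so we may postpone drawing it until expiry. The light is then switched off with probability $\varepsilon$, exactly as in $\mathsf E_3$.

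The states at layer $H$ also agree unless the light of $\ts$ is on at the end. Thus the runs in $\mathsf E_2$ and $\mathsf E_3$ can be coupled to agree until $\ts$ is first lucky, and $\Pr_3(\Ec)=\Pr_2(\Ec)$.

\paragraph{Step 5: combining the bounds.} Inequalities \eqref{eq:s1}--\eqref{eq:s3} now give \eqref{eq:lower}. If $T,W\le2^{n/2}$, then since $H\le2^n$, the bound is at most $(3n+2)2^{-n/2}$. This is less than $0.1$ for $n\ge20$, so the expected total reward is at most $0.1\,T$.

On the other hand, always playing $b^{\ts}$ earns $(1-\varepsilon)^m\ge1/2$, so $V^\star\ge1/2$. The expected regret is therefore at least $0.4\,T$ on a random instance, and hence on some instance. \qed

\subsection{Proof of Theorem~\ref{thm:benign}}

\paragraph{Notation and preparation.} Fix an instance and write $w^\theta=(u^\theta,z^\theta)$. At an interior layer, $\Qc_h$ is exactly the set of $[0,1]$-valued functions of a single $w^\theta$. Each member of $\Pc_h$ depends only on $(u^\theta,b^\theta)$ for a single $\theta$. We fix such a $\theta$ for each member and say that the policy \emph{consults} $\theta$ at that layer. A policy in $\Pc$ consults at most $mn$ locks in total. The following lemmas are proved in Appendix~\ref{app:key}.

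\begin{lemma}[independence]\label{lm:indep}
Let $\pi\in\Pc$ and let $h$ be interior. Given the past and all statuses at layer $h$, the bits $(z_h^\theta)_\theta$ are independent. The bit $z_h^\theta$ is uniform if $\pi_h$ does not consult $\theta$, and its law depends only on $u_h^\theta$ otherwise. Consequently, the variables $(w_h^\theta)_\theta$ are independent under $\pi$. If $\theta$ is a decoy that $\pi$ never consults, then $w_h^\theta$ has the law $\bar\lambda_h=\bar p_h\otimes\Ber(1/2)$.
\end{lemma}

\begin{lemma}[coverability]\label{lm:cov}
Under schedule (A), $\Ccov\le700n^4$.
\end{lemma}

\begin{lemma}[GEC]\label{lm:gec}
Under either schedule, $\dgec=O(H^5\log^3(2T))$.
\end{lemma}

The last lemma is the regret bound of \citet{mex} and \citet{vac} in our normalization. We include a short proof for completeness.

\begin{lemma}[regret of VAC]\label{lm:vac}
Let Assumption~\ref{as:complete} hold, let $d\ge\dgec$ and let $\pi^\circ\in\Pc$. There is a $\beta=O(\log(2H\Nc/\delta))$ such that, with $\alpha=\sqrt{d/(H\beta T)}$ and with probability at least $1-\delta$,
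\[
\sum_{t=1}^T\big(V^{\pi^\circ}-V^{\pi_t}\big)\le7\sqrt{dH\beta T}.
\]
\end{lemma}

\paragraph{Step 1: completeness.} Let $2\le h\le H-2$, $\pi\in\Pc$ and $f_{h+1}=g(w^\theta)$. By the first part of Lemma~\ref{lm:indep}, averaging $g(w_{h+1}^\theta)$ over the keys and the action at layer $h+1$ gives a $[0,1]$-valued function of $u_{h+1}^\theta$ alone. The law of $u_{h+1}^\theta$ given $(s_h,a_h)$ depends only on $w_h^\theta$. Hence $\PP_h^\pi f$ is a $[0,1]$-valued function of $w_h^\theta$, and it lies in $\Qc_h$.

At layer $H-1$ the backup is a function of $w^{\ts}$. At layer $1$ it is a constant, and at layer $H$ it is the state bit. These also lie in $\Qc_h$. Since $\Pc$ contains the greedy policies, backward induction shows that $Q^\star\in\Qc$ and that $\Pc$ contains an optimal policy.

\paragraph{Step 2: covering numbers and regret.} A member of $\Qc_h$ or $\Pc_h$ is given by one of $3N$ indices and at most eight numbers in $[0,1]$. Hence $\log\Nc=O(n+\log T)$. Lemmas~\ref{lm:cov} and~\ref{lm:gec} give the two coefficients, since $n^2\le H$ under (A). Lemma~\ref{lm:vac} with an optimal $\pi^\circ$ gives regret $\widetilde O(\sqrt{H^5\cdot H\cdot n\cdot T})=\widetilde O(H^{7/2}\sqrt T)$. \qed

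\subsection{Proof of key lemmas}\label{app:key}

\subsubsection{Proof of Lemma~\ref{lm:decoy}}\label{app:decoy}

A decoy starts every phase with mark $1$. Its light can therefore survive the expiry step only if a redraw in that phase produced $y=1$. Phase $j$ has at most $n$ redraws, so this has probability at most $n\kappa_j$. Taking $j=m$ gives the last claim.

For the same reason, a light that is on in phase $j\ge2$ was produced by a redraw in phase $j-1$ or $j$. This has probability at most $n\kappa_{j-1}+n\kappa_j\le2n\kappa_{j-1}$. The upper bound is trivial if $y=0$, and also if $j=1$ because $\kappa_0\ge1/2$.

For the lower bound, the status at layer $2$ is always $(1,1)$. At later layers under uniform actions, the previous action is a miss with probability $1/2$. If $h$ is not the first layer of its phase, the redraw gives $(y,c)$ with probability at least $\varepsilon(\kappa_j)^{y}/2$. Hence $\bar p_h(u)\ge(\kappa_j)^{y}/(8n)$. If $h$ is the first layer of phase $j\ge2$, only the statuses $(0,1)$ and $(1,1)$ are possible. By \eqref{eq:kappa},
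\[
\bar p_h(0,1)\ge\tfrac12(1-\kappa_{j-1})\ge\tfrac14,\qquad
\bar p_h(1,1)\ge\tfrac12\kappa_{j-1}(1-\varepsilon)\ge\tfrac14\kappa_j ,
\]
which completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lm:indep}}

Given the past and the statuses, the keys at layer $h$ are independent and uniform. If $\pi_h$ consults $\theta'$, the action is drawn using only $(u_h^{\theta'},b_h^{\theta'})$. Given also $b_h^{\theta'}$ and the action, the other keys remain independent and uniform, and so do the bits $z_h^\theta$ with $\theta\ne\theta'$. This proves the first part.

The next status of each lock is drawn independently, from a law that depends only on its own $w_h^\theta$. The statuses at layer $2$ are deterministic. Hence the sequences $(w_h^\theta)_h$ are independent Markov chains. A lock that is never consulted sees independent uniform bits $z_h^\theta$, as it does under uniform actions. \qed

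\subsubsection{Proof of Lemma~\ref{lm:cov}}

Layers $1$ and $H$ have at most four state-action pairs, so the uniform distribution suffices there. Fix an interior layer $h$. Under schedule (A) we have $\kappa_{j-1}=2\kappa_j$, so Lemma~\ref{lm:decoy} gives, for every decoy and every policy,
\begin{equation}\label{eq:ratio}
p_h(u)\le32n^2\,\bar p_h(u).
\end{equation}
Multiplying this bound over all consulted locks would be too costly. We first make the locks nearly forget the policy.

Let $\tau=\lceil\log_2(32n^4)\rceil$. Given $\pi\in\Pc$, let $\pi'\in\Pc$ act uniformly at the $\min\{\tau,h-2\}$ layers just before $h$, and follow $\pi$ elsewhere. Comparing the probabilities of trajectories shows that the state distributions satisfy $d_h^\pi(s)\le2^\tau d_h^{\pi'}(s)$.

Let $p'_\theta$ be the law of the status of the decoy $\theta$ at layer $h$ under $\pi'$. If $h-2\le\tau$, or if $\pi$ never consults $\theta$, then $p'_\theta=\bar p_h$. Otherwise, split according to whether the last $\tau$ actions include a miss for $\theta$.
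\begin{itemize}
\item A miss erases the earlier status. So the probability of having a miss and ending at $u$ is the same as under uniform actions, and is at most $\bar p_h(u)$.
\item There is no miss with probability $2^{-\tau}$, independently of the earlier status. Given this event, the status has the law produced by following $\pi$ and then playing $b^\theta$ for $\tau$ steps. This law obeys \eqref{eq:ratio}.
\end{itemize}
Therefore $p'_\theta\le(1+32n^22^{-\tau})\,\bar p_h\le(1+n^{-2})\,\bar p_h$.

Define $\mu_h$ by drawing the statuses of the decoys independently from $\bar p_h$, the real light uniformly, the keys and tags by the display step, and the action uniformly. The statuses are independent under $\pi'$ by Lemma~\ref{lm:indep}, and at most $n^2$ decoys are consulted. The real light and the action each cost a factor of $2$. Hence
\[
d_h^\pi(s,a)\le2^\tau(1+n^{-2})^{n^2}\cdot4\,\mu_h(s,a)\le256\,e\,n^4\mu_h(s,a)\le700n^4\mu_h(s,a),
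\]
as claimed. \qed

\subsubsection{Proof of Lemma~\ref{lm:gec}}

Fix a sequence $(f_t,\pi_t)_{t\in[T]}$ and let $\iota=\log(2T)$. Telescoping along a trajectory gives
\begin{equation}\label{eq:telescope}
V_{f_t}^{\pi_t}-V^{\pi_t}=\sum_{h=1}^H\EE_{\pi_t}[e_{t,h}].
\end{equation}
Fix an interior layer $h$ and write $e_t=e_{t,h}$. Let $\Gamma_t=\sum_{i<t}\EE_{\pi_i}[e_t^2]$ and $\Gamma=\sum_t\Gamma_t$. By completeness, $e_t$ is a difference of two members of $\Qc_h$. Thus
\[
e_t=\sum_{\theta\in B_t}g_{t,\theta}(w^\theta)
\]
for a set $B_t$ of at most two locks and functions with $|g_{t,\theta}|\le1$.

\paragraph{Step 1: few locks are consulted often.} Let $\Hc$ consist of $\ts$ and of every lock that, for some $2\le t\le T$, is consulted by more than half of $\pi_1,\dots,\pi_{t-1}$. If $2^k\le t-1<2^{k+1}$, such a lock is consulted by more than $2^{k-1}$ of the first $\min\{T,2^{k+1}\}$ policies. Each policy consults at most $H$ locks, so each $k$ contributes at most $4H$ locks. Hence $|\Hc|\le1+4H\log_2(2T)$.

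\paragraph{Step 2: the other locks are covered by past data.} By Lemma~\ref{lm:decoy} and \eqref{eq:kappa}, we have $p_h(u)^2/\bar p_h(u)\le64n^3$ for each of the four statuses. So the law $\lambda$ of $w_h^\theta$, for any decoy and any policy, satisfies
\[
\sum_w\frac{\lambda(w)^2}{\bar\lambda_h(w)}\le K:=512n^3 .
\]
By Cauchy--Schwarz, $(\EE_\lambda g-\EE_{\bar\lambda_h}g)^2\le K\,\Var_{\bar\lambda_h}(g)$ for every function $g$.

Let $t\ge2$ and $\theta\in B_t\setminus\Hc$. Independence gives $\EE_{\pi_i}[e_t^2]\ge\Var_{\pi_i}(g_{t,\theta})$ for each $i$. At least half of the earlier policies never consult $\theta$, so $\Gamma_t\ge\frac{t-1}2\Var_{\bar\lambda_h}(g_{t,\theta})$. Define
\[
e'_t=\sum_{\theta\in B_t\setminus\Hc}\big(g_{t,\theta}(w^\theta)-\EE_{\bar\lambda_h}g_{t,\theta}\big).
\]
The sum has at most two terms, so
\begin{equation}\label{eq:light}
\big(\EE_\pi[e'_t]\big)^2\le\frac{8K\Gamma_t}{t-1}\qquad\text{for every }\pi\in\Pc .
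\end{equation}
Applying Cauchy--Schwarz over $t$ yields $\sum_{t\ge2}\EE_{\pi_t}[e'_t]\lesssim\sqrt{K\iota\,\Gamma}$.

\paragraph{Step 3: the remainder has low dimension.} Let $D=8|\Hc|$, and let $\psi(\pi)\in\RR^D$ list the laws of $w_h^\theta$ under $\pi$ for $\theta\in\Hc$. Then $\|\psi(\pi)\|_2^2\le D$. The function $e_t-e'_t$ is a sum of at most two terms, each bounded by $1$ and each either constant or a function of one lock in $\Hc$. Treating constants as functions of $w^{\ts}$, we can write
\[
\EE_\pi[e_t-e'_t]=\langle\psi(\pi),v_t\rangle,\qquad\|v_t\|_2^2\le32 .
\]
By Jensen's inequality and \eqref{eq:light}, for $t\ge2$,
\[
\sum_{i<t}\langle\psi(\pi_i),v_t\rangle^2\le2\Gamma_t+16K\Gamma_t\le18K\Gamma_t .
\]
With $\Lambda_t=DI+\sum_{i<t}\psi(\pi_i)\psi(\pi_i)^\top$, this gives $v_t^\top\Lambda_tv_t\le32D+18K\Gamma_t$. By Cauchy--Schwarz and Lemma~\ref{lm:potential},
\[
\sum_{t\ge2}\langle\psi(\pi_t),v_t\rangle\le\sqrt{2D\iota}\,\sqrt{32DT+18K\Gamma}.
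\]

\paragraph{Step 4: summing over layers.} The term $t=1$ is at most $1$, so Steps 2 and 3 give
\begin{equation}\label{eq:layer}
\sum_{t=1}^T\EE_{\pi_t}[e_t]\lesssim\sqrt{KD\iota\,\Gamma}+D\sqrt{\iota T}.
\end{equation}
At layers $1$ and $H$, the residual is a function of a state with at most two values. Step 3 then applies with $e'_t=0$ and with $\psi(\pi)$ equal to the law of the state, so \eqref{eq:layer} holds there too.

Let $\Gamma_{\mathrm{all}}$ be the triple sum in \eqref{eq:gec}. By \eqref{eq:telescope} and Cauchy--Schwarz over $h$,
\[
\sum_{t=1}^T\big(V_{f_t}^{\pi_t}-V^{\pi_t}\big)\lesssim\sqrt{HKD\iota\,\Gamma_{\mathrm{all}}}+HD\sqrt{\iota T}.
\]
Since $\sqrt{ab}\le\eta a+b/\eta$ for all $\eta>0$, inequality \eqref{eq:gec} holds with $d\lesssim HKD\iota+HD^2\iota$. Finally, $K\lesssim H^3$ and $D\lesssim H\iota$ give $d\lesssim H^5\iota^3$. \qed

\subsubsection{Proof of Lemma~\ref{lm:vac}}

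Fix $h$, $g\in\Qc_h$, $f\in\Qc$ and $\pi\in\Pc$, and let $q=\PP_h^\pi f$. Let $\Delta_i=(g-q)(s_{i,h},a_{i,h})$, and let $\xi_i$ be the regression target of episode $i$ minus $q(s_{i,h},a_{i,h})$. Then
\[
R_{t,h}(g;f,\pi)-R_{t,h}(q;f,\pi)=\sum_{i<t}X_i,\qquad X_i=\Delta_i^2-2\Delta_i\xi_i .
\]
Given the past and $(s_{i,h},a_{i,h})$, the variable $\xi_i$ is centered and lies in an interval of length $1$. By Hoeffding's lemma, the conditional mean of $e^{-X_i}$ is at most $e^{-\Delta_i^2/2}\le1-\Delta_i^2/4$. Hence
\[
\exp\Big(\sum_{i<t}\Big(\tfrac14\EE_{\pi_i}\big[(g-q)^2\big]-X_i\Big)\Big)
\]
is a supermartingale.

Apply Ville's inequality with a union bound over $h$ and over $1/T$-nets for $(g,f_{h+1},\pi_{h+1})$. Passing to a net changes each summand by $O(1/T)$. So there is a $\beta\ge1$ of the stated order such that, with probability at least $1-\delta$, for all $t\le T$ and all $h,g,f,\pi$,
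\begin{equation}\label{eq:conc}
R_{t,h}(g;f,\pi)-R_{t,h}(\PP_h^\pi f;f,\pi)\ge\frac14\sum_{i<t}\EE_{\pi_i}\big[(g-\PP_h^\pi f)^2\big]-\beta .
\end{equation}

By completeness and backward induction, $Q^{\pi^\circ}\in\Qc$. This function is its own backup under $\pi^\circ$, so \eqref{eq:conc} gives $\Lc_t(Q^{\pi^\circ},\pi^\circ)\le H\beta$. Since $\PP_h^{\pi_t}f_t\in\Qc_h$, it also gives
\[
\Lc_t(f_t,\pi_t)\ge\frac14\sum_{i<t}\sum_{h}\EE_{\pi_i}[e_{t,h}^2]-H\beta .
\]
By the optimality of $(f_t,\pi_t)$ in \eqref{eq:vac},
\[
V^{\pi^\circ}-V_{f_t}^{\pi_t}\le2\alpha H\beta-\frac\alpha4\sum_{i<t}\sum_h\EE_{\pi_i}[e_{t,h}^2].
\]
Sum over $t$ and add \eqref{eq:gec} with $\eta=\alpha/4$. The squared residuals cancel, which leaves
\[
\sum_{t=1}^T\big(V^{\pi^\circ}-V^{\pi_t}\big)\le2\alpha H\beta T+\frac{4d}\alpha+\sqrt{dHT}\le7\sqrt{dH\beta T}.
\]
This proves the lemma. \qed

\end{document}
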